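# Robust fitting of generic surfaces with nested logarithms and powers at nearly the parametric rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When a surface is fitted to points that are noisy in every coordinate, the attainable accuracy depends on the formula of the surface. Polynomial models can be corrected exactly for Gaussian noise, which gives an error of order $N^{-1/2}$ from $N$ points. Logarithms and real powers have no such correction, and the general error bounds published for this situation decay more slowly than any power of $N$.

A minimum distance criterion is analyzed for formulas in any number of variables, with logarithms and real powers nested to any depth. Under identifiability conditions and a separation condition on the complex branches of the formula, its error is $r^{1-o(1)}$. Here $r=N^{-1/2}+\epsilon$, and $\epsilon$ is the fraction of outliers. The distribution of the points on the surface is unknown. The noise is Gaussian, with an optional impulsive part of known law. Its covariance may be unknown if the points lie in a known bounded set and the surface is suitably curved. Separation is proved for almost all weights of networks of logarithmic and product units, when the points have a density on the surface. With known noise and separation, even a fit that uses no model has residuals of at most $r^{1/2-o(1)}$ on most of its mass. Lower bounds show that neither the loss $o(1)$ in the first rate nor the separation condition can be dropped.

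# 1 Introduction

In surface fitting, the unknown is a relation between coordinates that are all measured with error. Oja and Wang [11] considered models $\sum_j w_jf_j(\mathbf x)+w_0=0$ with basis functions $f_j$. They wanted to recover the parameters in colored noise of unknown covariance, in impulsive noise, and among outliers. Their method evaluates the $f_j$ at the noisy points and extracts a robust minor component. For curved surfaces it was supported by simulations only. With a logarithmic basis function even the evaluation can fail, because noise may make the argument negative.

Polynomial models are by now well understood. The bias caused by the noise can be removed from their moment matrix. Kukush, Markovsky and Van Huffel [9] did this for quadrics, and González-Sanz et al. [7] obtained the rate $N^{-1/2}$ for general algebraic sets with known noise covariance. Sleem, Kiani and Lagoa [12] extended the correction to exponential and trigonometric features.

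Stefanski [13] showed, however, that an exact correction for Gaussian noise exists only for entire functions. Butucea and Taupin [2] treated general regression functions by deconvolution, with an unknown law for the response error. Unless a weight makes the regression function entire, their bounds for Gaussian noise are slower than every power of $N$. They asked whether the rate $N^{-1/2}$ is always possible. Tsiatis and Ma [14] obtain this rate from the semiparametric efficient score, which presupposes that this score is nondegenerate.

In this paper, we show that the exponent $1/2$ survives for generic formulas built from polynomials, logarithms and real powers, in any dimension and with arbitrary nesting. The points may come arbitrarily close to the singularities of the formula. If the noise is known, their distribution may be unbounded. Unlike [2], we use the form of the noise law in every coordinate.

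The idea is that the basis functions need not be corrected at all. It is enough to find one entire function of moderate size that nearly vanishes on the surface and has a substantial gradient there. We build it by multiplying neighboring complex branches of the formula and summing the products over all branches. The product imitates the norm of an algebraic function, and the sum is a Poincaré series. For a single logarithm, approximate algebraic relations are classical in transcendence theory [10].

Section 2 defines the model and the criterion. The results are stated in Section 3 and applied to curves and surfaces in Section 4. Section 5 gives conclusions, and the Appendix contains the proofs.

# 2 The model and the fitting criterion

Let $\mathbf x\in\mathbb R^n$, and let the parameter vector $\mathbf w$ range over a compact set $W$ in a Euclidean space. A formula with $m$ logarithms is evaluated in steps:

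$$t_j=\log A_j(\mathbf w,\mathbf x,t_1,\dots,t_{j-1}),\quad j=1,\dots,m,\qquad F(\mathbf w,\mathbf x)=G(\mathbf w,\mathbf x,t_1,\dots,t_m).\tag{1}$$

Each $A_j$ is a finite sum of terms $p(\mathbf w,\mathbf x,\mathbf t)e^{\mathbf b^T\mathbf t}$. Here $p$ is a polynomial with complex coefficients, and the elements of $\mathbf b$ are real polynomials in $\mathbf w$. The function $G$ has the same form, except that its terms may also contain a factor $e^{\mathbf c^T\mathbf x}$, with $\mathbf c$ polynomial in $\mathbf w$.

Logarithms take their principal values. Thus $F$ is defined where no $A_j$ lies in $(-\infty,0]$, and we assume that it is real there. Quotients, roots, inverse trigonometric functions and powers such as $|x|^b=e^{(b/2)\log x^2}$ are all included. The surface is

$$S_{\mathbf w}=\{\mathbf x\in K:\ F(\mathbf w,\mathbf x)\text{ is defined and equals }0\},$$

where $K$ is a known closed set, possibly $\mathbb R^n$.

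The observation points are

$$\mathbf x^i=\boldsymbol\xi^i+\mathbf n^i+\boldsymbol\zeta^i,\qquad i=1,\dots,N,\tag{2}$$

with all terms independent. The points $\boldsymbol\xi^i$ have an unknown distribution $\mu$ on the true surface $S_{\mathbf w}$. The noise $\mathbf n^i$ is zero-mean Gaussian, with covariance $\Sigma$ in a known compact set $\mathcal C$ of covariance matrices.

The impulsive noise $\boldsymbol\zeta^i$ has a known characteristic function with $|\kappa(\mathbf u)|\ge e^{-C(1+|\mathbf u|^2)}$ for some $C$. It may be zero, and it may have independent stable or Laplace components. Finally, up to $\epsilon N$ observations are replaced by arbitrary points, which may depend on the whole sample.

Write $\hat\nu$ for the characteristic function of a distribution $\nu$, and put

$$\varphi_N(\mathbf u)=\frac1N\sum_{j=1}^Ne^{i\mathbf u^T\mathbf x^j},\qquad \varphi_{\nu,\Sigma'}(\mathbf u)=\hat\nu(\mathbf u)\kappa(\mathbf u)e^{-\mathbf u^T\Sigma'\mathbf u/2}.$$

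The criterion is

$$J(\nu,\Sigma')=\|\varphi_N-\varphi_{\nu,\Sigma'}\|,\tag{3}$$

with the norm of $L^2$ for the standard Gaussian measure. It is minimized, to within $N^{-1/2}$, over $\mathbf w'\in W$, $\Sigma'\in\mathcal C$ and distributions $\nu$ on $S_{\mathbf w'}$. The resulting parameters are denoted by $\hat{\mathbf w}$ and $\hat\Sigma$.

Criteria of this type go back to Heathcote [8], and their resistance to outliers is well known [4, 5]. The question here is how accurately they determine the surface.

# 3 Accuracy of the fit

## 3.1 Branches of the formula

For $\mathbf k\in\mathbb Z^m$, evaluate (1) with $2\pi ik_j$ added to the $j$-th logarithm, taking arguments in $(-\pi,\pi]$. Denote the resulting values by $A_j^{\mathbf k}$, $\mathbf t^{\mathbf k}$ and $F^{\mathbf k}$.

Some branches coincide trivially; a square root has only two. Choose integers $q_j\ge0$ such that $G$ and all $A_i$ are unchanged by $t_j\to t_j+2\pi iq_j$, and put $\Lambda=q_1\mathbb Z\times\dots\times q_m\mathbb Z$. Let $\langle\mathbf k\rangle=2+|\mathbf k|$. A point of $S_{\mathbf w}$ is called *separated* if, for some $a$ depending on the point,

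$$|A_j^{\mathbf k}|\ge\langle\mathbf k\rangle^{-a}\ \text{ for all }j,\mathbf k,\qquad |F^{\mathbf k}|\ge\langle\mathbf k\rangle^{-a}\ \text{ for all }\mathbf k\notin\Lambda.\tag{4}$$

The exponents in (1) are real. Hence the first inequality implies, by induction on $j$,

$$|\mathrm{Re}\,t_j^{\mathbf k}|\le C\log\langle\mathbf k\rangle,\qquad |\mathbf t^{\mathbf k}|\le C\langle\mathbf k\rangle.\tag{5}$$

## 3.2 Rate of convergence

We use three conditions. Gradients are taken at the true $\mathbf w$.

**(C1)** For each $\mathbf w'\ne\mathbf w$ in $W$, the function $F(\mathbf w',\cdot)$ is defined and nonzero on a set of positive $\mu$-measure. No $\mathbf v\ne0$ satisfies $\mathbf v^T\nabla_{\mathbf w}F=0$ $\mu$-almost everywhere.

**(C2)** Either $\mathcal C=\{\Sigma\}$, or $K$ is bounded and no symmetric $\mathbf E\ne0$ satisfies $\nabla_{\mathbf x}F^T\mathbf E\nabla_{\mathbf x}F=0$ $\mu$-almost everywhere.

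**(C3)** $\mu$-almost every point is separated.

Condition (C1) says that noise-free points identify the parameters. For unknown covariance, (C2) says that the normals do not lie on a quadratic cone. For a plane curve, three different normal directions suffice.

*Theorem 1.* Assume (C1)–(C3), and let $\gamma=5^{-m-1}$. There is an $r_0>0$, depending on the model and on $\mathbf w,\Sigma,\mu$, with the following property. If $0<\alpha<1$ and

$$r=\epsilon+\sqrt{\log(e/\alpha)/N}\le r_0,\tag{6}$$

then, with probability at least $1-\alpha$,

$$|\hat{\mathbf w}-\mathbf w|+\|\hat\Sigma-\Sigma\|\le r\exp\big((\log 1/r)^{1-\gamma}\big).\tag{7}$$

The proof is in the Appendix, sections A1–A3. The branches appear only in the proof. The criterion does not use them, and it needs no knowledge of $\epsilon$.

## 3.3 Networks of logarithmic and product units

We now give a large class of models in which (C3) is the typical case. Consider a feedforward network with two kinds of units and one output:

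$$h=\log\Big(p_0h_0+\sum_{i\ge1}v_ip_ih_i\Big),\qquad h=\exp\Big(\sum_iv_it_i\Big),\qquad F=\sum_iv_ip_ih_i-1.\tag{8}$$

The second kind is a product unit [6], and its inputs $t_i$ are earlier logarithmic units. Each $h_i$ is the constant 1 or an earlier unit, and $h_0$ is the constant 1 or an earlier product unit.

The $p_i$ are nonzero real polynomials in $\mathbf x$. In the output they may be multiplied by real factors $e^{\mathbf c^T\mathbf x}$. Every unit is assumed to feed the output, directly or through other units. The depth and the connections are otherwise arbitrary.

*Theorem 2.* Let the parameters of such a network be random. Assume that the weight vector of each unit, and that of the output, has a conditional density given its factors $p_i$ and the weights and factors of the units on which it depends. Then, with probability one, the points of $S_{\mathbf w}$ that are not separated have zero $(n-1)$-dimensional measure.

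In particular, for almost all weights, (C3) holds for every $\mu$ with a density on the surface. The formulation also allows parallel units to share a weight. The proof is in section A4.

## 3.4 Fitting without a model

In Gaussian noise, a smooth density can in general be recovered only at a logarithmic rate [3]. The position of our surfaces is determined much more accurately, even if the formula is not known.

*Theorem 3.* Assume (C3) and let $\Sigma$ be known. Let $\tilde\nu$ minimize $J(\nu,\Sigma)$, to within $N^{-1/2}$, over all distributions on $\mathbb R^n$. For every $\beta<1/2$ and $\theta>0$ there is an $r_0>0$ such that (6) implies, with probability at least $1-\alpha$,

$$\tilde\nu\{\mathbf x:\ |F(\mathbf w,\mathbf x)|\le r^\beta\}\ge1-\theta.$$

This minimization problem is convex. The proof is in section A5. The exponent $1/2$ is the natural limit here, since averaging two translates of $\mu$ by opposite vectors of length $\sqrt r$ changes (3) by only $O(r)$.

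## 3.5 Limits of any method

Let $\Sigma=\mathbf I$ be known, let $\boldsymbol\zeta=0$, and let $\mu$ have compact support. Write $p_\nu$ for the density of an observation when the points have distribution $\nu$. Define

$$\chi(\nu)^2=\int\frac{(p_\nu-p_\mu)^2}{p_\mu},\qquad \Omega(r)=\sup\{|\mathbf w'-\mathbf w|:\ \chi(\nu)\le r\text{ for some }\nu\text{ on }S_{\mathbf w'}\}.$$

If $\chi(\nu)\le N^{-1/2}$, the two laws of the whole sample have total variation distance at most $\frac12\sqrt{e-1}<\frac23$. Hence every estimator has error at least $\Omega(N^{-1/2})/3$ with probability at least $1/6$, under $\mu$ or under one such alternative.

*Theorem 4.* (i) Suppose that for every small $\delta>0$ there are a $\mathbf w'\in W$ with $|\mathbf w'-\mathbf w|=\delta$ and a measurable map $T$ from the support of $\mu$ into $S_{\mathbf w'}$ that moves points by $O(\delta)$. Suppose that no nonzero entire function with $|P(\mathbf z)|\le e^{2|\mathbf z|^2}$ vanishes on this support. Then $\Omega(r)/r\to\infty$ as $r\to0$.

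(ii) Consider $y=wx^b$ with $b$ known, $W=[1/2,2]$, $K=\mathbb R^2$, true $w=1$, and $\log x$ uniform on $[0,1]$. For a residual set of exponents $b>0$ and every $\beta>0$, there are arbitrarily small $r$ with $\Omega(r)\ge r^\beta$.

The proof is in section A6. By (i) and the examples below, the exponential factor in (7) cannot be replaced by a constant uniformly over nearby alternatives. In (ii), conditions (C1) and (C2) hold, but no polynomial rate is possible in this sense. Some condition like (C3) is therefore needed.

# 4 Examples

## 4.1 Curve Fitting

For the power law $y=wx^b$, we have $|F^k|=|y|\,|1-e^{2\pi ikb}|$ on the curve. All points are separated if, for instance, $b$ is an algebraic irrational number.

The same branches prevent an exact correction. Let $b$ be irrational, and suppose that an entire function $P$ vanishes on an arc of the curve. Then it vanishes at all points $(x,wx^be^{2\pi ikb})$. These are dense in a circle for each $x$, so $P=0$. Theorem 4(i) applies. In the locally uniform sense, this answers the question of [2] in the negative.

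The Arrhenius curve $v_1x\log y+v_2x=1$ behaves in the same way for all weights with $v_1\ne0$. Here $F^k=2\pi ikv_1x$, so every point is separated. For fixed $y$, the values of $x$ on the different branches accumulate at zero, which again forces $P=0$.

A nested example is the broken power law $y=w_1x^{w_2}(1+w_3x^{w_4})^{w_5}$. Dividing by the right hand side brings it to the form (8).

## 4.2 Nonlinear Surface Fitting

The ellipsoid fitted in [11] is a special superquadric [1],

$$v_1\big(|x|^{2b}+v_2|y|^{2b}\big)^c+v_3|z|^{2bc}=1,$$

with five positive parameters. This is a network (8) with the logarithmic units

$$t_1=\log x^2,\quad t_2=\log y^2,\quad t_3=\log z^2,\quad t_4=\log(e^{bt_1}+v_2e^{bt_2})$$

and the product units $e^{bt_1},e^{bt_2},e^{ct_4},e^{bct_3}$.

Theorem 2 gives (C3) for almost all parameters and every density on the surface. Whenever (C1) and (C2) hold, the five parameters and the noise covariance are recovered with error $(N^{-1/2}+\epsilon)^{1-o(1)}$. The points may cover the whole surface, although the formula has only finite smoothness on the coordinate planes. We know of no published polynomial rate for this problem.

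# 5 Conclusions

We have shown that, under identifiability and a generic separation condition, nested logarithms and powers cost only a subpolynomial factor in the accuracy of fitting. This remains true with outliers and with impulsive noise of known law. On bounded curved surfaces it also remains true with an unknown noise covariance.

The results are asymptotic. The threshold $r_0$ may be very small, and $\gamma$ has not been optimized. Exponentials of the coordinates inside a logarithm, and exponentials of general nonlinear expressions, are not covered. We have not given a learning rule that minimizes (3) efficiently.

## Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. They do not depend on the large parameters $R$, $R_0$ and $M$, or on the candidate fit.

**A1. Removing one logarithm**. Let $R$ be a large integer, and put

$$M\ge R^{10},\qquad\lambda=M/R^2,\qquad d=\lceil16M/R\rceil,\qquad\tau=CM/R^5.$$

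Let $g$ be entire, with $g(t+2\pi iq)=g(t)$ for an integer $q\ge0$. Assume that $|g(t)|\le e^{\tau(H+|t|)}$ for some $H\ge1$. Let $\mathcal B$ consist of 0 and the integers $l\notin q\mathbb Z$ with $|l|\le R$. For $s\in[-1,1]$, define

$$\Phi(t)=e^{\lambda(t-is)^2}\prod_{l\in\mathcal B}g(t+2\pi il).$$

*Lemma 1.* There is a polynomial $Q$ with these properties.

(i) $|Q(A)|\le e^{dH}\max(1,|A|)^{3d}$.

(ii) If $H\le R$ and $|A|\le e^{-R}$, then $|Q(A)|\le e^{-15M}$.

(iii) If $H\le R$, $|\mathrm{Re}\,t|\le R$ and $|\mathrm{Im}\,t|\le\pi$, then

$$Q(e^t)=e^{2dt}\Big(\sum_{|k|\le R}\Phi(t+2\pi ik)+O(e^{-15M})\Big).\tag{9}$$

If $g$ depends holomorphically on further variables, with $H$ locally bounded, so do the coefficients of $Q$.

*Proof.* Write $t=u+i(s+v)$. The product has at most $3R$ factors, and $3\tau R\le\lambda/2$. Using $|u|\le1+u^2$ and $|v|\le1+v^2$, we get

$$|\Phi(t)|\le\exp(2\lambda u^2-\lambda v^2/2+D),\qquad D=3\tau R(H+8R).\tag{10}$$

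Thus the sum over all branches is entire and has period $2\pi i$:

$$\sum_{k\in\mathbb Z}\Phi(t+2\pi ik)=\sum_{p\in\mathbb Z}c_pe^{pt},\qquad c_p=\frac1{2\pi i}\int_{\mathrm{Re}\,t=u}\Phi(t)e^{-pt}\,dt.$$

The integral does not depend on $u$. The choice $u=p/(4\lambda)$ gives $|c_p|\le\exp(D-p^2/(8\lambda))$. Set

$$Q(A)=\sum_{|p|\le d}c_pA^{2d+p}.$$

We have $D\le C\lambda H/R$ in general, and $D\le C\lambda/R$ when $H\le R$. This gives (i) and (ii).

In (iii), a term with $|p|>d$ has modulus at most $e^{D-R|p|}$. A branch with $|k|>R$ has $|v|\ge6|k|$, so by (10) it contributes at most $e^{D+2M-18\lambda k^2}$. Both tails sum to $O(e^{-15M})$. Holomorphic dependence follows from the integral for $c_p$. ∎

Every term in (9) contains the factor $g(t)$. It is the factor with $l=0$ if $k\in q\mathbb Z$, and with $l=-k$ otherwise. Let $V(t)$ be $e^{2dt}$ times the sum with this one factor omitted from each term. Under the conditions of (iii),

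$$Q(e^t)=V(t)g(t)+O(|e^{2dt}|e^{-15M}),\qquad |V(t)|\le\exp\big(2d\,\mathrm{Re}\,t+\lambda(\mathrm{Re}\,t)^2+C\lambda/R\big).\tag{11}$$

**A2. Removing all logarithms**. Let $Z_a$ be the set of points of $S_{\mathbf w}$ that satisfy (4), $|\mathbf x|\le a$, and $|\mathrm{Im}\,t_j|\le\pi-1/a$ for all principal values $t_j$. These sets increase with $a$, and (C3) gives $\mu(Z_a)\to1$.

*Lemma 2.* Fix $a$ and $\eta>0$. There is a constant $C_1$ for which the following holds. Let $R_0$ be a large integer, $R_0^{2/\gamma}\le M\le e^{R_0}$, and $L=M/R_0^3$. Let $\nu_0$ be any distribution on $\mathbb R^n$. Then there is a function $P(\mathbf w',\mathbf z)$, holomorphic for complex $\mathbf w'$ within distance 1 of $W$ and all $\mathbf z\in\mathbb C^n$, with these properties.

(a) $|P(\mathbf w',\mathbf z)|\le e^{L+\eta|\mathbf z|^2}$.

(b) $|P(\mathbf w',\mathbf x)|\le e^{-M+\eta|\mathbf x|^2}$ for all $\mathbf w'\in W$ and $\mathbf x\in S_{\mathbf w'}$.

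(c) Let $\mathbf x\in\mathbb R^n$ be within $R_0^{-C_1}$ of $Z_a$. In a complex ball of fixed radius around $(\mathbf w,\mathbf x)$, we have $P=FU+O(e^{-M})$ with $U$ holomorphic. Except for a set of such $\mathbf x$ of $\nu_0$-measure at most $1/R_0$, we also have $|U(\mathbf w,\mathbf x)|\ge e^{-L}$.

*Proof. Construction.* Put

$$R_j=R_0^{5^j},\qquad\tau_j=CM/R_{j+1},\qquad H_j=R_0+|\mathbf z|/\sqrt M+|(t_1,\dots,t_j)|.$$

We construct functions $G_j(\mathbf w',\mathbf z,t_1,\dots,t_j)$ with

$$|G_j|\le e^{\tau_jH_j}.\tag{12}$$

Start with $G_m=G$. Since $M\ge R_{m+1}^2$, we have $\tau_m\ge C\sqrt M$, so (12) holds.

Given $G_j$, apply Lemma 1 in the variable $t_j$, with $R=R_j$, $q=q_j$ and $H=H_{j-1}$. Write $\lambda_j,d_j,V_j$ for the corresponding quantities, and set $G_{j-1}=Q(A_j)$. The same shift $s$, with $|s|\le1/R_0$, is used at all steps and will be chosen below.

The bound $M\le e^{R_0}$ gives $\log(2+|\mathbf z|)\le H_0$. Therefore

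$$\log|A_j|\le CH_{j-1}.\tag{13}$$

Lemma 1(i) now gives (12) for $G_{j-1}$. The periods in the remaining variables are inherited. Put $P=G_0$. For large $R_0$ we have $\tau_0H_0\le L+\eta|\mathbf z|^2/2$. This proves (a), and also (b) when $|\mathbf x|>R_0\sqrt M$.

*Smallness on the surface.* Suppose that $H_{j-1}\le CR_{j-1}$, $t_j=\log A_j$ and $\mathrm{Re}\,t_j\ge-R_j$. By (13), $\mathrm{Re}\,t_j\le CR_{j-1}$. The expression $2d_j\mathrm{Re}\,t_j+\lambda_j(\mathrm{Re}\,t_j)^2$ is then nonpositive if $\mathrm{Re}\,t_j\le0$, and is $o(M)$ otherwise. Thus (11) gives

$$G_{j-1}=V_jG_j+O(e^{-14M}),\qquad|V_j|\le e^{o(M)}.\tag{14}$$

Let $\mathbf x\in S_{\mathbf w'}$ with $|\mathbf x|\le R_0\sqrt M$. If $|\mathrm{Re}\,t_j|\le R_j$ for all $j$, then (b) follows from $G_m=0$ and (14).

Otherwise take the first $j$ for which this fails. By (13), we must have $\mathrm{Re}\,t_j<-R_j$. Lemma 1(ii) gives $|G_{j-1}|\le e^{-15M}$, and (14) at the lower levels again gives (b).

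Near the points in (c), the principal values are holomorphic and bounded in a ball of fixed radius. There (14) gives $P=FU+O(e^{-M})$ with $U=V_1\cdots V_m$. It remains to bound the $V_j$ from below.

*Separation near $Z_a$.* Take a point of $Z_a$ and a branch with $|\mathbf k|\le R_m^2$. By (5), the derivatives of the $A_j$ and of $G$ in $(\mathbf x,\mathbf t)$ are at most $R_0^C$ within unit distance of this branch. The quantities in (4) are at least $R_0^{-C}$.

For large $C_1$, moving $\mathbf x$ by at most $R_0^{-C_1}$ therefore moves these branches continuously, and changes the quantities in (4) by factors $1+o(1)$. Each label $k_j$ changes by at most one. Labels in $\Lambda$ do not change, because their $A_j$ stay away from the negative axis. By induction on $j$, every branch with $|\mathbf k|\le3R_m$ at the new point arises in this way. So at the points in (c), for $|\mathbf k|\le3R_m$,

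$$|\mathbf t^{\mathbf k}|\le C\langle\mathbf k\rangle,\qquad |F^{\mathbf k}|\ge R_0^{-C}\quad\text{if }\mathbf k\notin\Lambda.\tag{15}$$

*Choice of the shift.* Let $\mathcal K_j$ be the set of $\mathbf k\in\mathbb Z^j$ with $|k_i|\le2R_i$ for all $i$, and $k_i\notin q_i\mathbb Z$ for some $i$. It has at most $CR_j^{5/4}$ elements. For $\mathbf k\in\mathcal K_{j-1}$, let $t$ be the principal logarithm of $A_j^{\mathbf k}$.

Call $s$ bad for $\mathbf x$ if, for some $j\ge2$ and some such $\mathbf k$, the number $\mathrm{Im}\,t-s$ is within $R_j^{-1/2}$ of an odd multiple of $\pi$. A uniform $s\in[-1/R_0,1/R_0]$ is bad with probability at most

$$CR_0\sum_{j\ge2}R_{j-1}^{5/4}R_j^{-1/2}\le1/R_0.$$

By Fubini's theorem, we can fix an $s$ that is bad only on a set of $\nu_0$-measure at most $1/R_0$. Let $\mathbf x$ be outside this set.

*The lower bound.* We claim that

$$|G_j|\ge e^{-C\tau_jR_j}\quad\text{on every branch }\mathbf k\in\mathcal K_j.\tag{16}$$

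For $j=m$, this follows from (15). Assume it for $j$, and take $\mathbf k\in\mathcal K_{j-1}$ and $t$ as above. By (15), $|t|$ and $H_{j-1}$ are at most $CR_{j-1}$, so (9) applies.

All factors $g$ in (9) are values of $G_j$ on branches in $\mathcal K_j$. By (12) and (16), the modulus of each product lies between $e^{-C\lambda_j/R_j}$ and $e^{C\lambda_j/R_j}$. The Gaussian factor of term $k$ has modulus

$$\exp\big(\lambda_j(\mathrm{Re}\,t)^2-\lambda_j(\mathrm{Im}\,t-s+2\pi k)^2\big).$$

The largest of these is at least $e^{-\pi^2\lambda_j}$. Since $s$ is not bad, it exceeds each of the others by a factor of at least $\exp(4\pi\lambda_jR_j^{-1/2})$. One term therefore dominates the sum, and

$$|G_{j-1}|\ge e^{-2d_j|t|-C\lambda_j}\ge e^{-C\tau_{j-1}R_{j-1}}.$$

This proves (16).

On the principal branch, the same comparison applies to the sum defining $V_j$. The Gaussian factor with $k=0$ dominates, because $|\mathrm{Im}\,t_j-s|\le\pi-1/(2a)$. The remaining factors of that term have $l\notin q_j\mathbb Z$, so (16) bounds them from below. The other terms need only the upper bound (12). Hence $|V_j|\ge e^{-Cd_jR_{j-1}}\ge e^{-CM/R_0^4}$, and $|U|\ge e^{-L}$. ∎

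**A3. Proof of Theorem 1**. For a candidate $(\mathbf w',\Sigma',\nu)$, write

$$\Delta=\|\varphi_{\mu,\Sigma}-\varphi_{\nu,\Sigma'}\|,\qquad\mathbf E=\Sigma-\Sigma',\qquad\delta=|\mathbf w'-\mathbf w|+\|\mathbf E\|.$$

As in [2], a Gaussian weight makes entire functions suitable for deconvolution.

*Lemma 3.* Let $\eta>0$ be small enough, and put $\omega(\mathbf x)=e^{-2\eta\mathbf x^T\mathbf x}$. If $T$ is entire with $|T(\mathbf z)|\le Be^{\eta|\mathbf z|^2}$, then $\psi=T\omega$ satisfies

$$\Big|\int\big(\psi+\tfrac12\mathrm{tr}(\mathbf E\nabla^2\psi)\big)\,d\mu-\int\psi\,d\nu\Big|\le CB(\Delta+\|\mathbf E\|^2).\tag{17}$$

*Proof.* We have $|\psi(\mathbf x+i\mathbf y)|\le Be^{-\eta|\mathbf x|^2+3\eta|\mathbf y|^2}$. Write $\psi(\mathbf x)=\int\tilde\psi(\mathbf u)e^{i\mathbf u^T\mathbf x}d\mathbf u$. Shifting the Fourier integral to $\mathbf y=-\mathbf u/(6\eta)$ gives $|\tilde\psi(\mathbf u)|\le CBe^{-|\mathbf u|^2/(12\eta)}$. Now integrate the identity

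$$\hat\mu\,e^{-\mathbf u^T\mathbf E\mathbf u/2}-\hat\nu=(\varphi_{\mu,\Sigma}-\varphi_{\nu,\Sigma'})\,e^{\mathbf u^T\Sigma'\mathbf u/2}/\kappa\tag{18}$$

against $\tilde\psi$. For small $\eta$, the right hand side contributes at most $CB\Delta$, by the Cauchy–Schwarz inequality. On the left, use

$$e^{-\mathbf u^T\mathbf E\mathbf u/2}=1-\tfrac12\mathbf u^T\mathbf E\mathbf u+O(\|\mathbf E\|^2e^{C|\mathbf u|^2}).\qquad∎$$

*Sampling error.* Without outliers, the mean square of $J(\mu,\Sigma)$ is at most $1/N$. Changing one point changes $J$ by at most $2/N$. The bounded differences inequality therefore gives, with probability at least $1-\alpha$ and for every choice of outliers,

$$J(\mu,\Sigma)\le N^{-1/2}+\sqrt{2\log(1/\alpha)/N}+2\epsilon\le3r.$$

On this event, the fitted candidate has

$$\Delta\le7r.\tag{19}$$

*Consistency.* We show that $\Delta\to0$ implies $\delta\to0$. Pass to a subsequence along which $\mathbf w'\to\mathbf w^*$, $\Sigma'\to\Sigma^*$, and the right hand side of (18) tends to zero almost everywhere. Then $\hat\nu$ has a continuous almost everywhere limit with value one at the origin. So $\nu$ converges weakly to a distribution $\nu^*$ with

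$$\hat\nu^*(\mathbf u)=\hat\mu(\mathbf u)e^{-\mathbf u^T(\Sigma-\Sigma^*)\mathbf u/2}.$$

If $K$ is bounded, the logarithms of the Laplace transforms of $\mu$ and $\nu^*$ grow at most linearly, which forces $\Sigma^*=\Sigma$. Thus $\nu^*=\mu$ in both cases of (C2).

If $\mathbf w^*\ne\mathbf w$, then (C1) gives an open ball of positive $\mu$-measure that misses $S_{\mathbf w'}$ for all $\mathbf w'$ near $\mathbf w^*$. This contradicts weak convergence.

*The auxiliary function.* Let $\delta>0$ now be small. By (C1) and (C2), we can fix $a$ so large that the quadratic form

$$\int_{Z_a}(\mathbf v^T\nabla_{\mathbf w}F)^2d\mu\qquad\text{and, if }\Sigma\text{ is unknown, the form}\qquad\int_{Z_a}(\nabla_{\mathbf x}F^T\mathbf E\nabla_{\mathbf x}F)^2d\mu\tag{20}$$

are positive definite in $\mathbf v$ and in $\mathbf E$. Indeed, their null spaces decrease with $a$ and have trivial intersection. The gradients are bounded on $Z_a$, so the forms stay uniformly positive when a set of small measure is removed.

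Take the least integer $R_0$ with $M=R_0^{2/\gamma}\ge2\log(1/\delta)$. Apply Lemma 2 with $\nu_0=\mu$ and with $\eta/8$ in place of $\eta$. Then

$$e^{-M}\le\delta^2,\qquad L\le C(\log1/\delta)^{1-3\gamma/2}.\tag{21}$$

By Cauchy's estimates, $P$ and its derivatives up to order three are bounded by $e^{CL+\eta|\mathbf z|^2/4}$. At the nonexceptional points of $Z_a$, the same estimates and $F=0$ give

$$\nabla P=U\nabla F+O(e^{-M}),\qquad|U|\ge e^{-L},\tag{22}$$

for the gradients in both $\mathbf w$ and $\mathbf x$. Write $P_0=P(\mathbf w,\cdot)$ and $f^*(\mathbf z)=\overline{f(\bar{\mathbf z})}$.

*The covariance.* If $\mathbf E\ne0$, put $f=\nabla P_0^T\mathbf E\nabla P_0^*/\|\mathbf E\|$. This function is real on $\mathbb R^n$. Apply (17) to $T=P_0P_0^*f$. On $S_{\mathbf w}$, all terms that retain an undifferentiated $P_0$ or $P_0^*$ are small by (b). Therefore

$$\psi+\tfrac12\mathrm{tr}(\mathbf E\nabla^2\psi)=\|\mathbf E\|f^2\omega+O(e^{CL}\delta^2).$$

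On $S_{\mathbf w'}$, property (b) and the derivative bound give $|P_0|\le\delta e^{CL+\eta|\mathbf x|^2/4}$, so $|\psi|\le e^{CL}\delta^2$. By (20) and (22), $\int f^2\omega\,d\mu\ge e^{-CL}$. Hence

$$\|\mathbf E\|\le e^{CL}(\Delta+\delta^2).\tag{23}$$

*The parameters.* Write $\mathbf w'-\mathbf w=\delta_1\mathbf v$ with $\delta_1\ge0$ and $|\mathbf v|=1$. Put $f=\mathbf v^T\nabla_{\mathbf w}P(\mathbf w,\cdot)$, and apply (17) to $T=P(\mathbf w',\cdot)f^*$.

On $S_{\mathbf w'}$, (b) gives $|\psi|\le e^{CL}\delta^2$. On $S_{\mathbf w}$, Taylor's formula gives $\psi=\delta_1|f|^2\omega+O(e^{CL}\delta^2)$. Again $\int|f|^2\omega\,d\mu\ge e^{-CL}$ by (20) and (22). Thus

$$\delta_1\le e^{CL}(\Delta+\|\mathbf E\|+\delta^2).$$

Together with (23), this gives $\delta\le e^{CL}(\Delta+\delta^2)$. By (21), $e^{CL}\delta\to0$, so $\delta\le2e^{CL}\Delta$.

For the fitted candidate, either $\delta\le r$, or (19) and (21) give

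$$\delta\le14r\exp\big(C(\log1/r)^{1-3\gamma/2}\big).$$

Both cases imply (7) for small $r$. ∎

**A4. Proof of Theorem 2**. Take all $q_j=0$. Call a family of numbers or vectors indexed by $\mathbf k$ *large* if its modulus is at least $c\langle\mathbf k\rangle^{-a}$ for some $c,a>0$.

We use the following fact. For any complex vectors $\mathbf a_{\mathbf k}$ indexed by $\mathbb Z^e$, almost every real $\mathbf v$ satisfies

$$|(1,\mathbf v^T)\mathbf a_{\mathbf k}|\ge c(\mathbf v)\langle\mathbf k\rangle^{-e-1}|\mathbf a_{\mathbf k}|\quad\text{for all }\mathbf k.\tag{24}$$

Indeed, within a bounded set, $|(1,\mathbf v^T)\mathbf a|<\sigma|\mathbf a|$ holds on a set of measure $O(\sigma)$, uniformly in $\mathbf a$. The Borel–Cantelli lemma gives (24).

Fix an $\mathbf x$ at which no $p_i$ vanishes and the units under consideration are defined. Say that $\mathbf k$ *affects* a unit if the unit is, or depends on, a logarithm $t_j$ with $k_j\ne0$. We show by induction over the units that two properties hold almost surely:

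- the argument $A^{\mathbf k}$ of each logarithmic unit is large;
- for each unit $h$, the difference $h^{\mathbf k}-h$ is large on the indices that affect it.

Consider a logarithmic unit $t_j$. Its term $p_0h_0^{\mathbf k}$ is large, by (5) for the earlier units. So (24) shows that $A_j^{\mathbf k}$ is large. If $k_j\ne0$, then $|t_j^{\mathbf k}-t_j|\ge\pi$. If $\mathbf k$ affects an input, apply (24) to the differences of the terms. This shows that $A_j^{\mathbf k}-A_j$ is large, and $|t_j^{\mathbf k}-t_j|\ge c\min(1,|A_j^{\mathbf k}-A_j|)$.

For a product unit, $h^{\mathbf k}/h=\exp(\mathbf v^T\mathbf a_{\mathbf k})$, where $\mathbf a_{\mathbf k}$ lists the differences of its inputs. This vector is large on the affecting indices, and $|\mathbf a_{\mathbf k}|\le C\langle\mathbf k\rangle$. Apply (24) to the vectors $(-2\pi il,\mathbf a_{\mathbf k})$, indexed by $(\mathbf k,l)$. Only $|l|\le C\langle\mathbf k\rangle$ matters, so the distance of $\mathbf v^T\mathbf a_{\mathbf k}$ from $2\pi i\mathbb Z$ is large. Hence $h^{\mathbf k}-h$ is large, which completes the induction.

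Write the output as $F=\mathbf v^T\mathbf f(\mathbf x)-1$, and condition on $\mathbf f$. By Fubini's theorem, almost surely, $\mathbf f^{\mathbf k}-\mathbf f$ is large on all $\mathbf k\ne0$ for almost every $\mathbf x$. By (24), for almost every unit vector $\mathbf u$, the family $\mathbf u^T(\mathbf f^{\mathbf k}-\mathbf f)$ is large outside a Lebesgue null set of points $\mathbf x$.

The function $\mathbf u^T\mathbf f$ is locally Lipschitz on its domain. By the coarea formula, the null set meets almost every level set $\{\mathbf u^T\mathbf f=\sigma\}$ in zero $(n-1)$-dimensional measure. This level set is the surface for $\mathbf v=\mathbf u/\sigma$, and on it $F^{\mathbf k}=\mathbf v^T(\mathbf f^{\mathbf k}-\mathbf f)$. Thus (4) holds almost everywhere on the surface, for almost every $\mathbf v$. ∎

**A5. Proof of Theorem 3**. The bound (19) also holds for $\nu=\tilde\nu$. Fix $a$ with $\mu(Z_a)>1-\theta/2$. Apply Lemma 2 with $M=\log(1/r)$, $R_0=\lceil\log M\rceil$, $\nu_0=\tilde\nu$, and $\eta/8$ in place of $\eta$. Let $Z$ be the neighborhood of $Z_a$ of radius $\varrho=R_0^{-C_1}$.

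We first show that $\tilde\nu(Z)\ge\mu(Z_a)-o(1)$. Let $f$ be the indicator of the $\varrho/2$-neighborhood of $Z_a$, convolved with a Gaussian of covariance $\varrho^3\mathbf I$. Then $0\le f\le1$, $f=1-o(1)$ on $Z_a$, and $f=o(1)$ outside $Z$. Its Fourier transform is at most $Ce^{-\varrho^3|\mathbf u|^2/2}$.

By (18), the frequencies $|\mathbf u|\le M^{1/3}$ contribute at most $re^{CM^{2/3}}=o(1)$ to $\int f\,d(\mu-\tilde\nu)$. The other frequencies contribute $o(1)$, because $1/\varrho$ is bounded by a power of $\log M$. This proves the claim.

Lemma 3 with $T=P_0P_0^*$, together with (b), gives $\int|P_0|^2\omega\,d\tilde\nu\le Ce^{2L}r$. The weight $\omega$ is bounded below on $Z$. By Markov's inequality, $|P_0|\le e^{2L}\sqrt r$ on $Z$, except on a set of $\tilde\nu$-measure $o(1)$. Outside a further set of measure at most $1/R_0$, property (c) gives $|F|\le Ce^{3L}\sqrt r$. Since $L=o(M)$, this is at most $r^\beta$ for small $r$. ∎

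**A6. Proof of Theorem 4**. Let $\mathcal P$ be the set of entire functions with $|P(\mathbf z)|\le e^{2|\mathbf z|^2}$. For a map $T$ as in (i), put $e(P)=\int|P\circ T-P|\,d\mu$.

*Lemma 4.* The infimum of $\chi(\nu)$ over distributions on $S_{\mathbf w'}$ is at most

$$C\sup\Big\{e(P):\ P\in\mathcal P,\ \int|P|\,d\mu\le5e(P)\Big\}.\tag{25}$$

*Proof.* Let $\nu_f$ be the image under $T$ of $(1+f)\mu$, where $|f|\le1/2$ and $\int f\,d\mu=0$. The functions $p_{\nu_f}/p_\mu-1$ form a convex set in $L^2(p_\mu)$. Its distance from zero is

$$\inf_f\chi(\nu_f)=\sup_\psi\inf_f\int\big((1+f)P\circ T-P\big)\,d\mu.$$

Here $\psi$ ranges over the real unit ball of $L^2(p_\mu)$, and $P$ is its convolution with the standard Gaussian density. Since $p_\mu(\mathbf x)\ge ce^{-3|\mathbf x|^2/4}$, the Cauchy–Schwarz inequality gives $P\in C\mathcal P$.

Subtract a constant so that $\int P\circ T\,d\mu=0$. This does not change the integral, and still $P\in C\mathcal P$. Let $\sigma$ be the sign of $P\circ T$, and choose $f=-(\sigma-\int\sigma\,d\mu)/4$. The integral is then at most $e(P)-\frac14\int|P\circ T|\,d\mu$. This can be positive only if $\int|P|\,d\mu\le5e(P)$. ∎

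*Proof of (i).* We have $e(P)\le C\delta\sup|\nabla P|$, with the supremum over a fixed ball. So the functions in (25) satisfy $\int|P|\,d\mu=O(\delta)$. The family $\mathcal P$ is normal, and any limit as $\delta\to0$ vanishes on the support of $\mu$. By assumption this limit is zero. Hence $\sup|\nabla P|\to0$ uniformly over the functions in (25), and (25) is $o(\delta)$. For every fixed $B$, the choice $\delta=Br$ now gives $\Omega(r)\ge Br$ for small $r$.

*Proof of (ii).* Fix a positive rational $j/q$ and an integer $I\ge3$. Let $b=j/q+\xi$ with $\xi\ne0$ small. Take $\delta=\xi^2$ and $T(x,y)=(x,(1+\delta)y)$. For $P$ in (25), put $g(t)=P(e^t,e^{bt})$. Let $H$ be the supremum of $|\partial_yP(e^t,y)|$ over $0\le t\le1$ and $|y-e^{bt}|\le|\xi|/2$. With the norm of $L^1[0,1]$,

$$\|g\|_1\le5e(P)\le C\xi^2H.$$

Put $\varrho=2\pi qI+1$. We claim that

$$\max_{|t|\le\varrho}|g(t)|\le C\|g\|_1^{1-1/(2I)}.\tag{26}$$

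For any fixed $h>2\varrho$, the Taylor polynomial of $g$ of degree $k$ has error at most $C_h(\varrho/h)^k$ on this disc. A polynomial of degree $k$ is bounded on the disc by $C_\varrho^{k+1}$ times its $L^1[0,1]$ norm. So the maximum is at most $C_h'C_\varrho^k(\|g\|_1+(\varrho/h)^k)$. Choosing $h$ large, and then $k$ so that the last two terms are comparable, proves (26).

For $0\le l<I$, the value $g(t+2\pi iql)$ equals $P(e^t,y_l)$ with $y_l=e^{bt}e^{2\pi iq\xi l}$. The mutual distances of these nodes are comparable to $|\xi|$. Lagrange interpolation in $y$ has remainder $O(|\xi|^I)$ on the disc $|y-e^{bt}|\le|\xi|$. Cauchy's estimate therefore gives

$$H\le C|\xi|^{-1}\big((\xi^2H)^{1-1/(2I)}+|\xi|^I\big).$$

If $H\ge|\xi|^{I-2}$, the right hand side is at most $C|\xi|^{1/2}H$, which is impossible for small $\xi$. Hence $e(P)\le C|\xi|^I$, and Lemma 4 gives

$$\Omega(|\xi|^{I-1})\ge\xi^2$$

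for all $b$ in a punctured neighborhood of $j/q$, of radius at most $1/2$.

For each $I$, the union of these neighborhoods is open and dense in $(0,\infty)$. Every $b$ in the intersection of these unions has, for each $I$, a value $r\le2^{1-I}$ with $\Omega(r)\ge r^{2/(I-1)}$. This completes the proof of Theorem 4. ∎
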